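# Two-Sided Outcome Space Algorithm with Output Exponent p/3 + O(1) for Multiple-Objective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's hybrid algorithm finds the efficient extreme points of the outcome set of a multiple-objective linear program with a compact feasible set in finitely many iterations. It does so by computing the vertices and facets of an auxiliary polytope $Y$. For a fixed number $p$ of objectives, the published worst-case bounds for this task have exponent $p/2+O(1)$ in the size of the output. We give a deterministic algorithm that, for fixed $p$, solves $O(M)$ linear programs and performs $O(M^{(p+14)/3})$ further arithmetic operations. Here, $M$ is the number of efficient extreme points plus the number of facets of $Y$. No nondegeneracy or bounded precision is assumed. The exponent is smaller than $\lfloor p/2\rfloor$ for every $p\ge32$. The main tool is a test that decides whether a list of points and a list of inequalities describe the same polytope, without visiting all faces. We also show that any algorithm that partitions $Y$ into simplices has exponent at least $\lfloor (p+1)/3\rfloor$.

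**Key Words.** Multiple-objective linear programming, outcome set, efficient extreme points, output-sensitive algorithms, polytope verification.

## 1. Introduction

We consider the problem

$$\text{(MOLP)}\qquad \operatorname{Vmax}\ Cx,\qquad \text{s.t. } x\in X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},$$

where $C$ is $p\times n$ with $p\ge2$, $A$ is $m\times n$, and $X$ is nonempty and compact. Its outcome set is $Y^==\{Cx\mid x\in X\}$. An outcome $y$ is efficient if no other outcome $y'$ satisfies $y'\ge y$. Let $E$ be the set of efficient extreme points of $Y^=$.

Outcome space methods recover $E$ from the polytope

$$Y=\{y\in\mathbb R^p\mid \hat y\le y\le Cx\ \text{ for some } x\in X\},\tag{1}$$

where we take $\hat y_i=\min\{y_i\mid y\in Y^=\}-1$. Put $N=|E|$, let $F$ be the number of facets of $Y$, and put

$$M=N+F.$$

For fixed $p$, the number of vertices and facets of $Y$ is within a constant factor of $M$.

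Benson (Refs. 1–2) computes $Y$ by outer approximation. The hybrid algorithm of Ref. 1 updates the approximation by refining a simplicial partition. The main theorem of that paper states that the algorithm is finite and returns $E$. Later work has gone in three directions.

First, running time bounds were obtained for fixed $p$. Bökler and Mutzel (Ref. 3; see also Ref. 4) showed that the dual variant of Ehrgott, Löhne, and Shao (Ref. 5) generates $E$ in time $O(N^{\lfloor p/2\rfloor}(\operatorname{poly}(L)+N\log N))$, where $L$ is the input length. Related inner and outer approximation schemes, including schemes whose cuts are always facets, appear in Refs. 6–7.

Second, the underlying convex hull problem has been studied in its own right. Chazelle's algorithm (Ref. 8) has exponent $\lfloor p/2\rfloor$, which is optimal in terms of the input alone. Output-sensitive algorithms such as Chan's (Ref. 9) pay, on degenerate inputs, for faces of all dimensions. These can far outnumber the vertices and facets (Refs. 10–11).

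Third, the enumeration problem has been reduced to a completeness test: do given points and given inequalities describe the same polytope? Such tests have been based on pivoting (Ref. 12), on homology (Ref. 13), and on coverings of the normal fan (Ref. 14).

To our knowledge, none of these approaches has given a bound $M^{\gamma p+O(1)}$ with $\gamma<1/2$ for arbitrary instances. In this article, we obtain $\gamma=1/3$. For fixed $p$, the algorithm generates $E$ with $O(M)$ linear programs and $O(M^{(p+14)/3})$ further arithmetic operations. The bound is in terms of $N+F$. We do not improve the known bound in terms of $N$ alone.

The gain comes from a new completeness test that makes two independent searches, one over the known vertices and one over the known facets. Roughly, suppose that the first search can afford to try $\alpha$ vertices and finds nothing. Then a missing piece of the description survives in a quotient of dimension about $p-\alpha$. The second search can reach it by trying about $(p-\alpha)/2$ facets, without knowing which quotient is involved. The two costs balance at $\alpha=p/3$.

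Some ingredients are classical. Enumerating only the smaller side of a linear dependence is the idea behind Seidel's proof of the asymptotic upper bound theorem (Ref. 15), and behind the Radon argument for neighborly polytopes (Ref. 16, Chapter 7). Growing the two descriptions by means of a completeness test is also standard (Refs. 10, 12–13). What is new is the way in which the two searches are played against each other.

Section 2 develops the completeness test. Section 3 states and analyzes the algorithm. Section 4 compares it with earlier methods, and Section 5 concludes.

## 2. Theoretical Background

Throughout, $p$ is fixed and $d=p+1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$. We use the following result from Ref. 1 (Theorems 2.1 and 2.2 there).

**Theorem 2.1.** The set $Y$ is a polytope of dimension $p$, and $E$ is the set of vertices $y$ of $Y$ with $y>\hat y$.

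**Proposition 2.1.** The polytope $Y$ has at most $2^pN$ vertices.

**Proof.** Let the vertex $y$ be the unique maximizer of $\langle u,\cdot\rangle$ over $Y$, and let $u^+$ be the positive part of $u$. The lexicographic maximizer $z$ of $(\langle u^+,z\rangle,z_1,\dots,z_p)$ over $Y^=$ belongs to $E$. Replace $z_i$ by $\hat y_i$ whenever $u_i\le0$. By (1), the resulting point lies in $Y$ and maximizes $\langle u,\cdot\rangle$ there, so it equals $y$. Thus, $y$ is determined by an element of $E$ and a set of coordinates. □

It is convenient to work with cones. For $U\subseteq\mathbb R^d$, write $\operatorname{lin}U$ for the linear hull, $U^\perp$ for the orthogonal complement, and

$$U^*=\{\xi\mid\langle u,\xi\rangle\ge0\ \text{ for all } u\in U\}.$$

Let $U$ be finite and let $K=\operatorname{cone}U$ be pointed. We use these standard facts about a face $\Gamma$ of $K$ (Ref. 17):

- $\Gamma$ is generated by $U\cap\Gamma$, and $K\cap\operatorname{lin}\Gamma=\Gamma$.
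- Some $\xi\in U^*$ exposes $\Gamma$; that is, $\xi$ vanishes on $\Gamma$ and is positive on $K\setminus\Gamma$.
- A sum of elements of $K$ lies in $\Gamma$ only if every summand does.

For $S\subseteq K$, let $\Gamma\vee S$ be the smallest face containing $\Gamma\cup S$. For a face $\Lambda\supseteq\Gamma$, let $\Lambda/\Gamma$ be the image of $\Lambda$ modulo $\operatorname{lin}\Gamma$. This is a pointed cone whose faces correspond to the faces of $K$ between $\Gamma$ and $\Lambda$. A pointed cone is simplicial if its extreme rays are linearly independent.

**Definition 2.1.** A pair $(V,W)$ of finite sets of nonzero vectors is *admissible* if each set spans $\mathbb R^d$ and $\langle w,v\rangle\ge0$ for all $v\in V$, $w\in W$. It is *complete* if $\operatorname{cone}V=W^*$. A *witness* is a pair $(\xi,\eta)\in W^*\times V^*$ with $\langle\xi,\eta\rangle<0$.

For an admissible pair, both $\operatorname{cone}V$ and $\operatorname{cone}W$ are pointed. By the Farkas lemma, the pair is complete if and only if there is no witness. Hence, completeness is symmetric in $V$ and $W$.

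**Definition 2.2.** A face $\Gamma$ of $\operatorname{cone}W$ is *regular* if $V\cap\Gamma^\perp$ spans $\Gamma^\perp$. It is *active* if $\xi\in\Gamma^\perp$ for some witness $(\xi,\eta)$. Symmetrically, a face $G$ of $\operatorname{cone}V$ is *regular* if $W\cap G^\perp$ spans $G^\perp$, and *active* if $\eta\in G^\perp$ for some witness $(\xi,\eta)$.

In Lemmas 2.1 and 2.2, $(V,W)$ is admissible. Both lemmas also hold with $V$ and $W$ interchanged.

**Lemma 2.1.** If a face $\Gamma$ of $\operatorname{cone}W$ is not regular, then a witness exists. One can be computed in $O(|V|+|W|)$ arithmetic operations.

**Proof.** Choose a nonzero $h\in\Gamma^\perp$ orthogonal to $V\cap\Gamma^\perp$. If $\xi^0$ exposes $\Gamma$, then $\xi^0\pm\varepsilon h\in W^*\cap\Gamma^\perp$ for small $\varepsilon>0$. Hence, after changing the sign of $h$ if necessary, there is a $\xi\in W^*\cap\Gamma^\perp$ with $\langle h,\xi\rangle<0$.

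Let $\bar w$ be the sum of the elements of $W\cap\Gamma$. It vanishes on $\Gamma^\perp$ and is positive on $V\setminus\Gamma^\perp$. Thus, $\eta=h+t\bar w$ lies in $V^*$ for large $t$, and $\langle\xi,\eta\rangle=\langle\xi,h\rangle<0$.

The vector $\xi$ is found by optimizing $\pm h$ over $W^*\cap\Gamma^\perp\cap[-1,1]^d$. Linear programs in a fixed number of variables can be solved deterministically in linear time (Ref. 18). □

The next lemma links the two searches. Part (b) says that, if the search on the side of $W$ arrives at a simplicial quotient, then the search on the side of $V$ succeeds with one more element.

**Lemma 2.2.** Let $G$ be a regular active face of $\operatorname{cone}V$, and put $\Lambda=(\operatorname{cone}W)\cap G^\perp$. Then $\Lambda$ is a face of $\operatorname{cone}W$ of dimension $d-\dim G$. It has a facet $\Phi$ with the following properties.

(a) Every face $\Gamma\subseteq\Phi$ is active.

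(b) If a face $\Gamma\subseteq\Phi$ is regular and $\Lambda/\Gamma$ is simplicial, then $G\vee v$ is not regular for some $v\in V$.

**Proof.** Since $G\subseteq W^*$, the set $\Lambda$ is a face. Regularity of $G$ gives $\operatorname{lin}\Lambda=G^\perp$.

Take a witness $(\xi^0,\eta)$ with $\eta\in G^\perp$. Then $\eta\in\operatorname{lin}\Lambda$ but $\eta\notin\Lambda$, so $\eta$ violates a facet inequality of $\Lambda$. Thus, there is a $\xi^1$, nonnegative on $\Lambda$, such that $\Phi=\Lambda\cap\{\xi^1\}^\perp$ is a facet of $\Lambda$ and $\langle\xi^1,\eta\rangle<0$.

Let $\bar v$ be the sum of the elements of $V\cap G$. It vanishes on $G^\perp$ and is positive on $W\setminus\Lambda$. For large $t$, the vector $\xi=\xi^1+t\bar v$ therefore lies in $W^*\cap\Phi^\perp$, and $\langle\xi,\eta\rangle<0$. This proves (a).

For (b), let $u^1,\dots,u^k\in W$ represent the extreme rays of $\Lambda/\Gamma$. They form a basis of $\operatorname{lin}\Lambda$ modulo $\operatorname{lin}\Gamma$. Define

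$$\pi:\Gamma^\perp\to\mathbb R^k,\qquad \pi(y)=(\langle u^1,y\rangle,\dots,\langle u^k,y\rangle).$$

This map is onto, and its kernel is $\Lambda^\perp=\operatorname{lin}G$.

The set $H=(\operatorname{cone}V)\cap\Gamma^\perp$ is a face of $\operatorname{cone}V$ containing $G$. It spans $\Gamma^\perp$, because $\Gamma$ is regular. Hence, $\pi(H)$ is a $k$-dimensional subcone of $\mathbb R^k_+$. We have $\pi(\xi)\in\mathbb R^k_+$. However, $\pi(\xi)\notin\pi(H)$, since $\xi\in H+\operatorname{lin}G$ would imply $\langle\xi,\eta\rangle\ge0$. So $\pi(H)\ne\mathbb R^k_+$, and some extreme ray of $\pi(H)$ is not a coordinate axis. This ray is generated by $\pi(v)$ for some $v\in V\cap H$, and $\pi(v)$ has at least two positive coordinates.

The preimage of the ray in $H$ is a face of $\operatorname{cone}V$. It contains $G$ and $v$, and it lies in $\operatorname{lin}G+\mathbb Rv$. Therefore,

$$\dim(G\vee v)^\perp=d-\dim G-1.$$

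Every $w\in W\cap(G\vee v)^\perp$ lies in $\Lambda$, so it is congruent modulo $\operatorname{lin}\Gamma$ to $\sum_i\mu_iu^i$ with $\mu\ge0$. The equation $\langle w,v\rangle=0$ forces $\mu_i=0$ at each positive coordinate of $\pi(v)$. Thus, $W\cap(G\vee v)^\perp$ has rank at most $\dim\Lambda-2=d-\dim G-2$, and $G\vee v$ is not regular. □

We now describe the search on one side. Let $U$ be an ordered set of $\nu$ nonzero vectors generating a pointed cone $K$. Fix an element $q\in U$, called the *pivot*. For a face $\Delta$ and a vector $z\in\mathbb R^d$, let

$$\lambda^*=\max\{\lambda\mid z-\lambda q\in K+\operatorname{lin}\Delta\}.\tag{2}$$

If this maximum exists, let $\Delta[z]$ be the smallest face that contains $\Delta$ and has $z-\lambda^*q$ in its linear hull. Otherwise, $\Delta[z]$ is undefined. This operation recovers both sides of a linear dependence from either one.

**Lemma 2.3.** Let $\Delta\subseteq\Phi$ be faces of $K$ with $q\notin\Phi$, and let $S,T\subseteq U\cap\Phi$. Suppose that

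$$z+\sum_{u\in T}\mu_uu\equiv\lambda q+\sum_{u\in S}\mu_uu\pmod{\operatorname{lin}\Delta},\tag{3}$$

where all $\mu_u>0$ and $\lambda\in\mathbb R$. Then

$$(\Delta\vee T)[z]=(\Delta\vee S)[-z]=\Delta\vee(S\cup T).$$

**Proof.** Modulo $\operatorname{lin}(\Delta\vee T)$, we have $z-\lambda q\equiv\sum_{u\in S}\mu_uu$. So $\lambda$ is feasible in (2) for the face $\Delta\vee T$.

Let $\xi$ expose $\Phi$. It is nonnegative on $K+\operatorname{lin}(\Delta\vee T)$, vanishes at $z-\lambda q$, and is positive at $q$. Hence, no larger value is feasible. A face containing $\Delta\vee T$ has $z-\lambda q$ in its linear hull exactly when it contains $S$. This proves the formula for $(\Delta\vee T)[z]$. For the other formula, replace $z,\lambda$ by $-z,-\lambda$ and interchange $S$ and $T$. □

For a face $\Gamma$, let $f(\Gamma)$ be the first element of $U\cap(\Gamma\vee q)$ outside $\operatorname{lin}(\Gamma\cup\{q\})$, if there is one.

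**Definition 2.3.** Let $\Gamma$ be a face, let $S\subseteq U$ have $k\ge0$ elements, and put $\Delta=\Gamma\vee S$. A *move* from $\Gamma$ leads to one of the following faces, provided that this face is defined and strictly contains $\Gamma$.

(M1) At cost $k$: the face $\Delta$, $\Delta[f(\Gamma)]$, or $\Delta[-f(\Gamma)]$.

(M2) At cost $k+1$: a face $\Delta[z]$ or $\Delta[-z]$ with $z\in U$.

(M3) At cost $k+\frac12$: a face $\Delta[-z]$ with $z$ in the set
$$(U\cap(\Delta\vee q))\setminus\operatorname{lin}(\Gamma\cup\{q\}),$$
provided that this set has at most $\sqrt\nu$ elements.

(M4) At cost $k+\frac12$: a face that equals $\Delta[z]$ for at least $3^{-d}\sqrt\nu$ elements $z\in U$, or equals $\Delta[-z]$ for at least that many.

A face is *$\alpha$-reachable* if it is obtained from $\{0\}$ by a possibly empty sequence of moves with a common pivot and total cost at most $\alpha$.

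For each $S$, rule (M3) gives at most $\sqrt\nu$ faces and rule (M4) gives at most $2\cdot3^d\sqrt\nu$ faces. Hence, there are $O(\nu^c)$ moves of cost $c$ from any face.

The next lemma shows that, as long as the quotient is not simplicial, dimension can be gained at a cost of at most $2/3$ per unit. For a large gain, the cost is about $1/2$ per unit. The faces $\Lambda$ and $\Phi$ occur only in the analysis; the moves do not depend on them.

**Lemma 2.4.** Let $\Gamma\subseteq\Phi\subset\Lambda$ be faces of $K$, where $\Phi$ is a facet of $\Lambda$, and let $q\in\Lambda\setminus\Phi$. Suppose that $\Lambda/\Gamma$ is not simplicial. Then one or two moves lead from $\Gamma$ to a face $\Gamma'\subseteq\Phi$ such that their total cost $c$ and the gain $\delta=\dim\Gamma'-\dim\Gamma$ satisfy

$$\delta\ge1,\qquad c\le 2\delta/3,\qquad c\le(\delta+1)/2.\tag{4}$$

**Proof.** If $\delta\ge3$, the last inequality in (4) implies the middle one. Let $B\subseteq U$ contain one representative of each extreme ray of $\Phi/\Gamma$. Congruences are modulo $\operatorname{lin}\Gamma$ unless stated otherwise.

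*Case 1: $B$ is linearly dependent modulo $\operatorname{lin}\Gamma$.* Write a minimal dependence as
$$\sum_{u\in S}\mu_uu\equiv\sum_{u\in T}\mu_uu,$$
with $S$ and $T$ disjoint, all $\mu_u>0$, and $|S|\le|T|$. The cone $\Phi/\Gamma$ is pointed and the elements of $B$ represent distinct extreme rays, so $|S|\ge2$. The face $\Gamma'=\Gamma\vee S\subseteq\Phi$ contains $T$. By minimality,
$$\delta\ge|S|+|T|-1\ge2|S|-1\ge3.$$
Move (M1) reaches $\Gamma'$ at cost $|S|\le(\delta+1)/2$.

In the remaining cases, $\Phi/\Gamma$ is simplicial, and $B\cup\{q\}$ is a basis of $\operatorname{lin}\Lambda$ modulo $\operatorname{lin}\Gamma$. Each $z\in U\cap\Lambda$ then has a unique representation

$$z+\sum_{u\in T(z)}\mu_uu\equiv\lambda q+\sum_{u\in S(z)}\mu_uu,\tag{5}$$

where $S(z)$ and $T(z)$ are disjoint subsets of $B$ and all $\mu_u>0$. Applying a vector that exposes $\Phi$ shows that $\lambda\ge0$. We record three consequences.

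- The face $\Gamma\vee S(z)\vee q$ contains $z$ and $T(z)$.
- The face $\Gamma\vee(S(z)\cup T(z))$ lies in $\Phi$ and has dimension $\dim\Gamma+|S(z)|+|T(z)|$.
- Some $z$ has $T(z)\ne\emptyset$. Otherwise, $B\cup\{q\}$ would generate $\Lambda/\Gamma$, which would be simplicial.

*Case 2: some $z$ has $T(z)\ne\emptyset$ and $|S(z)|\le1$.* Put $\Delta=\Gamma\vee S(z)$. If $|S(z)|=1$, move to $\Delta$ at cost 1.

The face $\Delta\vee q$ contains $T(z)$, whose elements lie outside $\operatorname{lin}(\Delta\cup\{q\})$. Hence, $f=f(\Delta)$ exists, and $f\in\Lambda$. Expanding $f$ modulo $\operatorname{lin}\Delta$ gives a relation of the form (3), with disjoint sets $S',T'\subseteq B\setminus S(z)$ and $j=|S'|+|T'|\ge1$. By Lemma 2.3, a move (M1) from $\Delta$ that uses the smaller of these two sets reaches $\Delta\vee(S'\cup T')\subseteq\Phi$. Altogether,

$$c\le|S(z)|+\lfloor j/2\rfloor,\qquad \delta=|S(z)|+j.$$

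If $S(z)=\emptyset$, then $c\le\delta/2$. If $|S(z)|=1$, then $c\le(\delta+1)/2$, and $c=1$ when $\delta=2$. In both cases, (4) holds.

From now on, every $z$ with $T(z)\neq\emptyset$ has $|S(z)|\ge2$. Put

$$Z=(U\cap\Lambda)\setminus\operatorname{lin}(\Gamma\cup\{q\}).$$

This is the set of $z\in U\cap\Lambda$ with $S(z)\cup T(z)\neq\emptyset$.

*Case 3: $|Z|>\sqrt\nu$.* There are at most $3^d$ pairs of disjoint subsets of $B$. So some pair $(S,T)$ equals $(S(z),T(z))$ for at least $3^{-d}\sqrt\nu$ elements $z\in Z$. By Lemma 2.3, a move (M4) reaches $\Gamma\vee(S\cup T)$ with

$$\delta=|S|+|T|\ge1,\qquad c=\min\{|S|,|T|\}+\tfrac12\le(\delta+1)/2.$$

If $T=\emptyset$, then $c=1/2\le2\delta/3$. Otherwise, $\delta\ge3$.

*Case 4: $|Z|\le\sqrt\nu$.* Choose $z$ with $T(z)\ne\emptyset$, and write $S=S(z)$, $T=T(z)$. The face $\Gamma'=\Gamma\vee(S\cup T)$ has gain $\delta=|S|+|T|\ge3$.

If $|T|<|S|$, move (M2) reaches $\Gamma'=(\Gamma\vee T)[z]$ at cost $|T|+1\le(\delta+1)/2$.

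If $|S|\le|T|$, consider the set in (M3) for $\Delta=\Gamma\vee S$. It contains $z$ and is contained in $Z$. So move (M3) reaches $\Gamma'=\Delta[-z]$ at cost $|S|+\frac12\le(\delta+1)/2$. □

We can now state the test.

**Procedure 2.1. Two-Sided Completeness Test.**

Initialization Step. Given an admissible pair $(V,W)$, choose $\alpha,\beta\in\{0,\frac12,1,\dots,d\}$ to minimize $|W|^\alpha+|V|^\beta$ subject to $\alpha+\beta\ge2d/3$.

Step 1. For every $\alpha$-reachable face $\Gamma$ of $\operatorname{cone}W$, test whether $\Gamma$ and the faces $\Gamma\vee w$, $w\in W$, are regular.

Step 2. For every $\beta$-reachable face $G$ of $\operatorname{cone}V$, test whether $G$ and the faces $G\vee v$, $v\in V$, are regular.

Step 3. If some tested face is not regular, return the witness given by Lemma 2.1. Otherwise, report that $(V,W)$ is complete.

**Theorem 2.2.** Procedure 2.1 returns a witness if and only if the admissible pair $(V,W)$ is not complete.

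**Proof.** A returned witness proves incompleteness. Conversely, suppose that a witness exists but every tested face is regular.

Let $g$ be the largest dimension of an active $\beta$-reachable face of $\operatorname{cone}V$. Let $h$ be the largest dimension of an active $\alpha$-reachable face of $\operatorname{cone}W$. Both numbers are defined, because $\{0\}$ is active and reachable on each side. We claim that

$$d+h-g\ge3\alpha+\tfrac12.\tag{6}$$

Choose a face $G$ attaining $g$. It is regular, so Lemma 2.2 provides faces $\Phi\subset\Lambda$ of $\operatorname{cone}W$ with $\dim\Phi=d-g-1$. Choose a pivot $q\in W\cap(\Lambda\setminus\Phi)$.

Every $\alpha$-reachable face $\Gamma\subseteq\Phi$ is regular, and so is every face $G\vee v$. By Lemma 2.2(b), $\Lambda/\Gamma$ is not simplicial for any such $\Gamma$. Starting from $\{0\}$, we can therefore apply Lemma 2.4 repeatedly, as long as the cost accumulated so far is at most $\alpha$. Dimensions increase strictly, so some application takes the accumulated cost above $\alpha$.

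Let $\Gamma$ be the face just before that application. Let $c_1\le\alpha$ be its accumulated cost, and put $r=\dim\Gamma$. Summing the middle inequality of (4) over the earlier applications gives

$$r\ge3c_1/2.\tag{7}$$

All costs are multiples of $1/2$, so the last application has cost $c_2\ge\alpha-c_1+\frac12$. By (4), its gain is at least $2c_2-1\ge2(\alpha-c_1)$. The resulting face lies in $\Phi$, and therefore

$$d-g-1\ge r+2(\alpha-c_1).\tag{8}$$

By (8), there is a set $S\subseteq W\cap\Phi$ of $\lfloor\alpha-c_1\rfloor$ elements that are linearly independent modulo $\operatorname{lin}\Gamma$. The face $\Gamma\vee S$ is $\alpha$-reachable. It lies in $\Phi$, so it is active by Lemma 2.2(a). Hence,

$$h\ge r+\alpha-c_1-\tfrac12.\tag{9}$$

Adding (8) and (9) and using (7), we obtain

$$d+h-g-1\ge2r+3(\alpha-c_1)-\tfrac12\ge3\alpha-\tfrac12,$$

which is (6).

Interchanging $V$ and $W$ gives $d+g-h\ge3\beta+\frac12$. Adding this to (6) yields $2d\ge3(\alpha+\beta)+1$. This contradicts $\alpha+\beta\ge2d/3$. □

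**Theorem 2.3.** Procedure 2.1 can be executed with

$$O\big((|W|^\alpha+|V|^\beta)(|V|+|W|)^3\big)$$

arithmetic operations and comparisons, storing $O(|V|+|W|)$ numbers.

**Proof.** Consider Step 1, with $U=W$ and $\nu=|W|$. Represent each face by the lexicographically first basis of its linear hull chosen from $U$.

We first show that each face operation takes $O(\nu)$ steps. Let $\Delta$ be a face, let $y\in K+\operatorname{lin}\Delta$, and put
$$D=U^*\cap\Delta^\perp\cap\{y\}^\perp.$$
The smallest face that contains $\Delta$ and has $y$ in its linear hull is $K\cap D^\perp$. A basis of $\operatorname{lin}D$ can be built one vector at a time. To extend a partial basis, optimize over $D\cap[-1,1]^d$ in both directions along each vector of a basis of its orthogonal complement. This takes $O(1)$ linear programs in $d$ variables, and hence $O(\nu)$ steps by Ref. 18.

Taking $y$ to be the sum of $S$ gives $\Delta\vee S$. To obtain $\Delta[z]$, take $y=z-\lambda^*q$. By duality, the number $\lambda^*$ in (2) exists exactly when the linear program

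$$\min\{\langle z,\xi\rangle\mid\xi\in U^*\cap\Delta^\perp,\ \langle q,\xi\rangle=1\}$$

has an optimal solution, and it then equals the optimal value. Finally, a regularity test takes $O(|V|)$ steps.

Enumerate the sequences of moves in depth-first order, for each pivot. A sequence has at most $d$ moves, and there are $O(\nu^c)$ moves of cost $c$ from any face. So there are $O(\nu^{1+c})$ pairs consisting of a pivot and a sequence of total cost $c\le\alpha$.

To extend such a sequence, only the $O(\nu^{\alpha-c})$ sets $S$ with $|S|\le\alpha-c$ are needed. For each $S$, compute all faces $\Delta[\pm z]$, $z\in U$, and sort their representations. This identifies all moves (M1)–(M4) that use $S$, in $O(\nu^2)$ steps. The tests of Step 1 take $O(\nu(|V|+|W|))$ steps per sequence.

Summing over the $O(1)$ values of $c$ gives $O(\nu^{\alpha+2}(|V|+|W|))$ steps. Each level of the search stores $O(\nu)$ representations. Step 2 is symmetric. □

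## 3. Two-Sided Algorithm

Let $K_Y=\operatorname{cone}\{(1,y)\mid y\in Y\}\subseteq\mathbb R^d$. The algorithm maintains an inner description $V\subseteq K_Y$ and an outer description $W\subseteq K_Y^*$. It stores neither the facets of the inner approximation nor the vertices of the outer one.

Let $\mathbf 1$ be the vector of ones, and let $e^1,\dots,e^p$ be the unit vectors. By the choice of $\hat y$, the box $[\hat y,\hat y+\mathbf 1]$ lies in $Y$. Hence, $\bar y=\hat y+\frac12\mathbf 1$ is an interior point of $Y$, and

$$Y^\circ=\{w\in K_Y^*\mid\langle w,(1,\bar y)\rangle=1\}$$

is a polytope whose vertices correspond to the facets of $Y$.

**Algorithm 3.1. Two-Sided Outcome Space Algorithm.**

Initialization Step. Compute $\hat y$ and $\sigma=\max\{\langle\mathbf 1,Cx\rangle\mid x\in X\}$. Set

$$V=\{(1,\hat y)\}\cup\{(1,\hat y+e^i)\mid 1\le i\le p\},$$
$$W=\{(\sigma,-\mathbf 1)\}\cup\{(-\hat y_i,e^i)\mid 1\le i\le p\}.$$

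Set $k=0$.

Iteration $k$, $k\ge0$. Perform Steps $k1$ through $k4$.

Step $k1$. Apply Procedure 2.1 to $(V,W)$. If the pair is complete, go to Step $k4$. Otherwise, let $(\xi,\eta)$ be the witness returned.

Step $k2$. Find the lexicographic minimizer $y$ of $(\langle\eta,(1,y)\rangle,y_1,\dots,y_p)$ over $Y$. If $\langle\eta,(1,y)\rangle<0$, add $(1,y)$ to $V$ and go to Iteration $k+1$.

Step $k3$. Find the lexicographic minimizer $w$ of $(\langle w,\xi\rangle,w_0,\dots,w_p)$ over $Y^\circ$. Add $w$ to $W$ and go to Iteration $k+1$.

Step $k4$. Return $\{y\mid(1,y)\in V,\ y>\hat y\}$ and stop.

The initial set $W$ describes the starting simplex of Ref. 1. Step $k2$ requires $p+1$ linear programs over the system (1). For Step $k3$, linear programming duality shows that $(w_0,u)\in K_Y^*$ if and only if there are $s,t\in\mathbb R^p_+$ and $\rho\in\mathbb R^m$ with

$$u=s-t,\qquad A^T\rho\ge C^Tt,\qquad w_0+\langle s,\hat y\rangle-\langle b,\rho\rangle\ge0.$$

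So Step $k3$ requires $p+2$ linear programs. Every one of these programs has $O(m+n+p)$ variables and constraints.

**Theorem 3.1.** Let $p\ge2$ be fixed, and let $X$ be nonempty and compact.

(a) Algorithm 3.1 stops after at most $2^pN+F+1$ iterations and returns $E$. At termination, $W$ contains an inequality for every facet of $Y$.

(b) It solves $O(M)$ linear programs with $O(m+n+p)$ variables and constraints. Apart from these, it stores $O(M)$ numbers and performs
$$O\big(M^{(p+14)/3}\big)$$
arithmetic operations and comparisons.

(c) More generally, the number of these operations is $O((F^\alpha+N^\beta)M^4)$ for all nonnegative multiples $\alpha,\beta$ of $1/2$ with $\alpha+\beta\ge2(p+1)/3$.

(d) For rational data of encoding length $L$, the running time is $M^{(p+14)/3}\operatorname{poly}(L)$.

**Proof.** The initial sets describe a $p$-simplex inside $Y$ and a $p$-simplex containing $Y$. Thus, both span $\mathbb R^d$. The inclusions $V\subseteq K_Y$ and $W\subseteq K_Y^*$ hold throughout, so $(V,W)$ is always admissible.

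A lexicographic minimizer of the kind used in Steps $k2$ and $k3$ is a vertex. If Step $k2$ adds $(1,y)$, then $y$ is a vertex of $Y$. It is new, because $\eta$ is nonnegative on $V$.

If Step $k3$ is reached, then $\eta\in K_Y^*$. Since $\eta\neq0$, a positive multiple of $\eta$ lies in $Y^\circ$. Hence, the minimizer $w$ satisfies $\langle w,\xi\rangle<0$. It defines a facet of $Y$. This facet is new, because $\xi$ is nonnegative on $W$.

By Proposition 2.1, at most $2^pN+F$ iterations add an element. By Theorem 2.2, at termination we have

$$\operatorname{cone}V\subseteq K_Y\subseteq W^*=\operatorname{cone}V.$$

So $V$ represents every vertex of $Y$, and $W$ represents every facet. Each of the initial points of $V$ agrees with $\hat y$ in some coordinate, because $p\ge2$. All other points of $V$ are vertices of $Y$. By Theorem 2.1, Step $k4$ returns $E$. This proves (a).

At all times, $|V|=O(N)$ and $|W|=O(F)$. Applying Theorem 2.3 in each of the $O(M)$ iterations gives (c) and the storage bound. Taking

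$$\alpha=\beta=\tfrac12\lceil2(p+1)/3\rceil\le(p+2)/3$$

in (c) gives the operation count in (b).

For rational data, the vertices of $Y$ and $Y^\circ$ have encoding length polynomial in $L$ (Ref. 17). Faces are represented by subsets of $V$ or $W$. Thus, each linear program in Procedure 2.1 has a fixed number of variables and coefficients of polynomial length, and so does each witness. Lengths do not accumulate between iterations, since only vertices of $Y$ and $Y^\circ$ are added. The linear programs in Steps $k2$ and $k3$ are solvable in polynomial time. This proves (d). □

The same loop applies to an explicitly given polytope.

**Corollary 3.1.** Fix $p\ge2$. Let a full-dimensional polytope $P\subseteq\mathbb R^p$ be given by $n_0$ points or by $n_0$ inequalities, and let it have $M$ vertices and facets in total. Then all its vertices and facets can be computed in $O(n_0M+M^{(p+14)/3})$ arithmetic operations and comparisons.

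**Proof.** Use $P$ in place of $Y$. Start with $p+1$ affinely independent points of $P$ and a simplex containing $P$, and take the centroid of these points as $\bar y$. These data can be found with $O(1)$ linear programs in fixed dimension or scans of the input.

One of Steps $k2$ and $k3$ is now a scan of the $n_0$ input points or normalized inequalities. The other consists of $O(1)$ linear programs with $O(n_0)$ constraints in fixed dimension. Both take $O(n_0)$ steps. The proof of Theorem 3.1 then applies. At the end, those initial elements of $V$ and $W$ that are redundant are removed with $O(1)$ further linear programs. □

## 4. Advantages and Limitations

We first determine how small the exponent could be for a method that, like the hybrid algorithm of Ref. 1, ends with a partition of $Y$ into simplices. The proof adapts the join of polygons, a known source of polytopes with many faces but few vertices and facets (Refs. 11, 19).

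**Proposition 4.1.** For each fixed $p\ge2$, there are instances of problem (MOLP) with $M$ arbitrarily large for which every partition of $Y$ into simplices has $\Omega(M^{\lfloor(p+1)/3\rfloor})$ members.

**Proof.** Put $k=\lfloor(p+1)/3\rfloor$. The join of $k$ convex $r$-gons has dimension $3k-1$, with $kr$ vertices and $kr$ facets. Choosing one edge from each polygon gives $r^k$ faces of positive dimension. Take at most two pyramids to reach dimension $p$.

Cutting off a vertex adds one facet and at most doubles the number of vertices. It preserves the affine hull of each face of positive dimension. Perform $p-1$ such cuts, chosen as follows. Suppose that the facet created by cut $j$ is a $(j-1)$-fold pyramid over a $(p-j)$-polytope, as is the case for $j=1$. Each vertex of this facet lies on exactly one edge outside the facet. Cutting off a vertex of the base therefore creates a $j$-fold pyramid over a $(p-j-1)$-polytope. The facet created by cut $p-1$ is thus a simplex.

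Send this facet to infinity by a projective map. The image is a polyhedron with a simplicial recession cone of dimension $p$. After a linear map, it has the form $\operatorname{conv}Z-\mathbb R^p_+$, where $Z$ is its vertex set. It has $O(r)$ vertices and facets and at least $r^k$ faces.

Let $X$ be the standard simplex, and let $C$ have the points of $Z$ as columns. Then $Y$ is the intersection of this polyhedron with $\{y\mid y\ge\hat y\}$, so $M=O(r)$. Each nonempty face of the polyhedron contains a vertex $y>\hat y$, and hence gives a face of $Y$ with the same affine hull.

If $Y$ is a finite union of simplices, each face of $Y$ has the same affine hull as a face of one of them. Hence, there are at least $r^k/2^{p+1}$ simplices. □

The comparison with earlier methods can be summarized as follows.

(a) Theorem 3.1 lowers the leading coefficient of the exponent of $M$ from $1/2$ to $1/3$, for arbitrary degenerate instances. By Proposition 4.1, no method that constructs a simplicial partition of $Y$ can have a smaller leading coefficient. This is not a lower bound for the problem itself, since Algorithm 3.1 constructs no partition.

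(b) The algorithm solves only $O(M)$ linear programs involving $A$, $b$, and $C$. Its storage is linear in $M$, because the intermediate polytopes are never converted from one description to the other.

(c) The numbers $N$ and $F$ need not be comparable for the bound to be useful. Let $\mu=\min\{N,F\}$, and suppose that $\max\{N,F\}\le\mu^t$ for a fixed $t\in[1,3)$. In Theorem 3.1(c), divide the budget $2(p+1)/3$ in the ratio $t:1$, giving the larger share to the shorter list, and round up. This gives $O(\mu^\theta)$ operations, where
$$\theta=\frac{2t(p+1)}{3(1+t)}+\frac{9t}{2}.$$
For all sufficiently large $p$, we have $\theta<\lfloor p/2\rfloor$.

(d) The improvement is asymptotic. The exponent $(p+14)/3$ is below $\lfloor p/2\rfloor$ for $p\ge32$, and the hidden constants grow rapidly with $p$. For small $p$, or when $F$ is close to $N^{\lfloor p/2\rfloor}$, the bound of Ref. 3 is better. Running the two algorithms alternately gives the smaller of the two bounds.

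## 5. Conclusions

For a fixed number $p$ of objectives and a compact feasible set, the efficient extreme points of the outcome set can be generated with $O(M)$ linear programs and $O(M^{(p+14)/3})$ further operations, where $M=N+F$. This replaces the finiteness guarantee of the hybrid algorithm by an output-sensitive bound whose exponent grows like $p/3$, where earlier bounds grow like $p/2$. Up to the cost of reading the input once per iteration, the same bound holds for vertex and facet enumeration in fixed dimension.

The proof shows that an incomplete double description always has an irregular face that can be specified by about $p/3$ known vertices or about $p/3$ known facets. We do not know whether the coefficient $1/3$ is optimal. By Proposition 4.1, any further reduction must come from a method that does not partition $Y$ into simplices.
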